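# How Many Segments Does Personalization Need? Sharp Bounds for Near-Optimal Recommendation Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that personalizes by segment shows one slate of video cards to all users in a segment. Cao and Leng (2025) require each user's slate to be $(K,\varepsilon^H,\varepsilon^L)$-optimal: it holds at most $K$ cards, including every card within $\varepsilon^L$ of her best and none beyond $\varepsilon^H$. We ask how many segments this requirement forces. Let $\gamma=\varepsilon^H-\varepsilon^L$ and $\kappa=\min\{K,\varepsilon^H/\gamma\}$. With $d$ user features, smooth preferences, and at most $K$ tolerable cards per user, the worst-case answer is $\Theta((\kappa/\gamma)^{d/2})$, however large the catalog. For $d\ge2$, an axis-aligned tree that may miss a fraction $\alpha$ of users needs a further factor $\Theta(\max\{\alpha,\kappa\gamma\}^{1-d/2})$, and a simple splitting rule attains this. For affine preferences, the count stays bounded as $\gamma\to0$ and has order $(\varepsilon^L)^{-d/2}K^{\lceil 3d/2\rceil}$. The upper bounds rest on a convex potential that certifies when two users can share a slate.

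**Keywords:** market segmentation • recommender systems • decision trees • convex approximation

## 1. Introduction

Short-form video platforms match very large catalogs to very diverse users. One way to keep this manageable is to divide users into segments and prepare one slate of cards for each. The number of segments then determines how many slates must be stored and reviewed, and whether a manager can read the policy at all.

Cao and Leng (2025) give a quality standard for such slates, the $(K,\varepsilon^H,\varepsilon^L)$-optimal set. Their adaptive acquisition tree (AAT) meets it by splitting the user space until preferences in each bin are nearly constant. With $d$ user features and margin $\gamma=\varepsilon^H-\varepsilon^L$, their analysis allows on the order of $\gamma^{-d}$ bins, times a factor that depends on the experimental design.

This raises two questions. First, users with different preferences can often share a slate. How many segments does the standard itself require, and how does the number depend on its three parameters? Second, AAT uses a tree for the sake of interpretability. How many additional segments does that choice cost?

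We answer both questions up to constants that depend only on $d$. Writing $\kappa=\min\{K,\varepsilon^H/\gamma\}$, we make three contributions.

I. For smooth preferences, order $(\kappa/\gamma)^{d/2}$ segments always suffice and are sometimes necessary (Theorem 1). At fixed capacity, this halves the exponent of $1/\gamma$. Neither the number of cards nor their dimension enters.

II. For affine preferences, no margin is needed. We determine the worst-case order of the number of distinct near-optimal sets, in which capacity has exponent $\lceil 3d/2\rceil$ (Theorem 2).

III. We determine the worst-case number of leaves that an axis-aligned tree needs, as a function of the fraction of users it may miss. An algorithm that works from estimated rewards attains this number (Theorem 3).

These results concern the size of the deployed policy, not the number of samples needed to learn it. Section 2 discusses earlier work, Section 3 treats general segments, and Section 4 treats trees. Section 5 lists open questions. All proofs are in the appendix.

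## 2. Literature Review

### 2.1. Pure Exploration and Market Segmentation

Fiez et al. (2019) study transductive best-arm identification, and Mason et al. (2020) study the identification of all near-optimal arms. Both have a single preference vector. Cao and Leng (2025) let preferences vary with user features, which gives rise to our question.

Kleinberg et al. (2004) and Aouad et al. (2023) construct segmentations that optimize an aggregate objective. Bergemann et al. (2021) bound the expected loss from finite menus by quantization. Our requirement is imposed user by user, and it is two-sided: omitting a single near-optimal card is a failure, even if the slate contains the best one.

### 2.2. Geometric Approximation

A Lipschitz convex function on a $d$-dimensional cube can be approximated within $\varepsilon$ by a maximum of $O(\varepsilon^{-d/2})$ affine functions (Dudley 1974, Bronshteyn and Ivanov 1975). This fact underlies small representative catalogs for linear preferences (Agarwal et al. 2017) and their top-$K$ versions (Yu et al. 2012). Those results count cards, whereas we count sets of cards. For the family of near-optimal sets, Agarwal et al. (2017, lemma 4.3) use a bound that grows polynomially with the catalog.

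The closest results are economic cap coverings (Bárány and Larman 1988, Arya et al. 2017); see Dutta et al. (2022) for combinatorial analogues. They sandwich every cap of a convex body between two sets from a small family. For affine rewards and a large constant ratio $\varepsilon^H/\varepsilon^L$, the upper bound in Theorem 1 is essentially of this type, and we do not claim that case as new. Likewise, the exponent $d-1$ is familiar from approximating a boundary by boxes (Scott and Nowak 2006, Arya et al. 2018). To our knowledge, the joint dependence on capacity, tolerance, margin, and missed fraction is new, as is Theorem 2.

Our proofs borrow several tools. The first potential adapts the convexity of top-$K$ sums that underlies the $k$-set polytope (Edelsbrunner et al. 1997). The second is a logarithmic Laplace transform, as in Bubeck and Eldan (2019), which we analyze with a shrinking argument like that of Blum and Kalai (1999). The final packing step is Dudley's.

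## 3. Model

### 3.1. Problem Setup

Users have features $u\in\mathcal U=[0,1]^d$, and fractions of users are measured by volume. The catalog $\mathcal Z$ is a finite set of card vectors of any dimension. Card $z$ gives user $u$ expected reward $r(u,z)=z^\top\theta(u)$. Define
$$\Delta_z(u)=\max_{z'\in\mathcal Z}r(u,z')-r(u,z),\qquad G_\varepsilon(u)=\{z:\Delta_z(u)\le\varepsilon\}.$$

Fix $0\le\varepsilon^L<\varepsilon^H\le1$ and an integer $K\ge1$. Cards in $G_{\varepsilon^L}(u)$ are *required* for $u$, and cards in $G_{\varepsilon^H}(u)$ are *tolerable*. Throughout,
$$\gamma=\varepsilon^H-\varepsilon^L,\qquad \kappa=\min\{K,\varepsilon^H/\gamma\}\ge1.$$
The positive constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$, $O$, and $\Theta$, depend only on $d$. The norm $\|\cdot\|$ is Euclidean.

**Definition 1** (Segmentation). A slate $S\subseteq\mathcal Z$ *serves* $u$ if it is $(K,\varepsilon^H,\varepsilon^L)$-optimal for her, that is,
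$$G_{\varepsilon^L}(u)\subseteq S\subseteq G_{\varepsilon^H}(u)\quad\text{and}\quad |S|\le K.$$
A *segmentation* is a finite measurable partition of $\mathcal U$ with one slate for each part. It *misses* a user whom her slate does not serve.

**Assumption 1** (Regularity). *There is a function $b$ on $\mathcal U$ such that $f_z=r(\cdot,z)+b$ is convex and 1-Lipschitz for every $z$.*

The common term $b$ does not affect gaps, so the assumption covers all smooth preferences. If $\|z\|\le1$ and the first two derivatives of $\theta$ are bounded by $M$ in operator norm, take $b(u)=M\|u\|^2/2$ and measure rewards in units of $M(1+\sqrt d)$.

**Assumption 2** (Margin). *Every user has at most $K$ tolerable cards.*

The all-user guarantee of Cao and Leng (2025, theorem 3) uses a uniform margin of the same kind. If only $|G_{\varepsilon^L+\gamma'}(u)|\le K$ is known for some $0<\gamma'<\gamma$, our upper bounds apply with $\varepsilon^H$ lowered to $\varepsilon^L+\gamma'$.

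**Example 1** (Purity Is Not Necessary). Take $K=2$ and two cards with rewards $0$ and $(u_1+\dots+u_d-d/2)/\sqrt d$. Three slates serve everyone. Yet making the rewards constant to within $\gamma$ on each box takes order $\gamma^{-d}$ boxes.

### 3.2. A Convex Potential for Slates

The users for whom a card is required can form a complicated region, and there may be arbitrarily many such regions. We control all of them with a single convex function. Let $\bar\varepsilon=(\varepsilon^L+\varepsilon^H)/2$, and call $S(u)=G_{\bar\varepsilon}(u)$ the *midpoint slate* of $u$.

**Proposition 1** (Slate Potential). *Suppose Assumptions 1 and 2 hold. There is a convex $\Lambda$-Lipschitz function $\Phi:\mathbb R^d\to\mathbb R$, where*
$$\Lambda=\min\left\{\frac{3K}{\gamma},\ \frac{72^2(d+1)^2\varepsilon^H}{\gamma^2}\right\}\lesssim\frac\kappa\gamma,$$
*with the following property. Each $u\in\mathcal U$ has an affine function $\ell_u\le\Phi$ with $\ell_u(u)=\Phi(u)$ such that, for all $v\in\mathcal U$,*
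$$\Phi(v)-\ell_u(v)\le1\quad\Longrightarrow\quad S(u)\text{ serves }v.\tag{1}$$

Thus a slate can be reused for as long as $\Phi$ stays close to its tangent plane. Every forced change of slate uses up some curvature, and a Lipschitz convex function has only a limited amount.

### 3.3. The Number of Segments

**Theorem 1** (Segment Complexity).

I. *Under Assumptions 1 and 2, some segmentation with at most $C(\kappa/\gamma)^{d/2}$ segments serves every user. It assigns each user to the segment with the highest affine score, so its segments are convex.*

II. *If $K\ge2$ and $\varepsilon^H\le c$, there is an instance satisfying Assumptions 1 and 2 on which every segmentation that misses at most a fraction $c$ of users has at least $c(\kappa/\gamma)^{d/2}$ segments.*

The theorem separates two regimes.

1. *Wide margin.* If $\gamma\ge\varepsilon^H/K$, the count is $(\sqrt{\varepsilon^H}/\gamma)^d$, and capacity plays no role. In particular, it has order $(\varepsilon^H)^{-d/2}$ whenever $\varepsilon^H\ge2\varepsilon^L$.

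2. *Narrow margin.* If $\gamma<\varepsilon^H/K$, the count is $(K/\gamma)^{d/2}$. One might expect a factor $K^d$, because the boundaries of $K$ cards can cut a region into order $K^d$ cells. The true factor is its square root.

The hard instances are ordinary ideal-point markets with $\theta(u)=(1,u,\|u\|^2)$. One card has constant appeal, and each other card loses appeal quadratically with distance from its target user.

**Remark 1.** Some regularity is needed. For preferences that are merely Lipschitz, with unrestricted card dimension, order $\gamma^{-d}$ segments can be necessary even when $K=2$ (Appendix A.2). The exponent of Cao and Leng (2025) therefore cannot be improved at their level of generality.

### 3.4. Affine Preferences Without a Margin

The count in Theorem 1 diverges as the margin closes. At fixed capacity and fixed $\varepsilon^L>0$, this cannot happen when $\theta$ is affine. It is then enough that each user has some feasible slate.

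**Theorem 2** (Affine Preferences). *Consider instances in which every $r(\cdot,z)$ is affine and 1-Lipschitz, $\varepsilon^L>0$, and $|G_{\varepsilon^L}(u)|\le K$ for all $u$.*

I. *There are at most $C(\varepsilon^L)^{-d/2}K^{\lceil3d/2\rceil}$ distinct sets $G_{\varepsilon^L}(u)$. Hence this many segments serve every user, for any $\varepsilon^H$.*

II. *If $K\ge C$ and $\varepsilon^L\le c$, there is an instance that needs $c(\varepsilon^L)^{-d/2}K^{\lceil3d/2\rceil}$ segments to serve every user whenever $\varepsilon^H$ is close enough to $\varepsilon^L$.*

The exponent of $K$ has two sources. Among nearby users, the best reward can have order $K^{\lceil d/2\rceil}$ vertices. Near each vertex, a separate group of borderline cards can create order $K^d$ sets.

## 4. Algorithm: Conflict Splitting Tree

We now require the segments to be the leaves of a tree that splits on one feature at a time, as in AAT.

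### 4.1. Stability Radius

The size of such a tree depends on how far a user can move before her slate must change.

**Proposition 2** (Stability Radius). *Under Assumptions 1 and 2, there is a measurable function $R:\mathcal U\to[\gamma/(4\sqrt d),\infty]$ such that $S(u)$ serves every $v\in\mathcal U$ with $\|v-u\|_\infty\le R(u)$, and*
$$\int_{\mathcal U}R(u)^{-2}\,du\le C\kappa/\gamma.$$

Some users may have a radius of order $\gamma$ only. For most users, it is at least of order $\sqrt{\gamma/\kappa}$.

### 4.2. Algorithm

Algorithm 1 splits a bin only when it contains a *conflict*, meaning that some card may be required for one of its users and intolerable for another. The input is an estimate $\hat\Delta$ of the gaps. It can come from any learning procedure and need not be smooth.

**Algorithm 1** (Conflict Splitting Tree)

1. **Input:** estimated gaps $\hat\Delta$ and a minimum scale $s_0$. Start with the bin $\mathcal B=\mathcal U$.
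2. Set $A(\mathcal B)=\{z:\hat\Delta_z(u)\le\varepsilon^L+\gamma/8\text{ for some }u\in\mathcal B\}$.
3. **If** $\hat\Delta_z(v)\le\varepsilon^H-\gamma/8$ for all $z\in A(\mathcal B)$ and $v\in\mathcal B$, make $\mathcal B$ a leaf with slate $A(\mathcal B)$.
4. **Else if** the side of $\mathcal B$ is at most $s_0$, make it a leaf with an arbitrary slate.
5. **Else** halve $\mathcal B$ along each feature in turn, and apply steps 2–5 to the $2^d$ resulting cubes.

### 4.3. Leaf Complexity

For $0\le\alpha\le1$, and with $x_+=\max\{x,0\}$, define
$$T_\alpha=\left(\frac\kappa\gamma\right)^{d/2}\max\{\alpha,\kappa\gamma\}^{-(d/2-1)_+}.$$

**Theorem 3** (Leaf Complexity).

I. *Suppose Assumptions 1 and 2 hold and $|\hat\Delta_z(u)-\Delta_z(u)|\le\gamma/8$ for all $u,z$. Take $s_0=c\max\{\gamma,\sqrt{\alpha\gamma/\kappa}\}$. Then Algorithm 1 produces at most $CT_\alpha$ leaves and misses at most a fraction $\alpha$ of users. If $\alpha\le\kappa\gamma$, it misses no one.*

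II. *If $K\ge2$ and $\varepsilon^H,\alpha\le c$, there is an instance satisfying Assumptions 1 and 2 on which every segmentation into axis-aligned boxes that misses at most a fraction $\alpha$ has at least $cT_\alpha$ boxes.*

Comparing Theorems 1 and 3 gives the worst-case cost of using a tree. With one or two features, the cost is a constant factor. With three or more, serving everyone takes order $\kappa\gamma^{1-d}$ leaves, which exceeds the unrestricted count by the factor $(\kappa\gamma)^{1-d/2}$.

A small minority of users causes this excess. If a fixed fraction $\alpha>0$ may be missed, the factor is $O(\alpha^{1-d/2})$, however strict the quality standard. Part II allows arbitrary boxes, so better split points cannot improve the order.

## 5. Conclusion

For smooth preferences, the capacity, tolerance, and precision determine the worst-case number of segments through the single quantity $\kappa/\gamma$. Splitting on conflicts attains the best worst-case order available to axis-aligned trees.

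Three questions remain open. First, our constants are not optimized in $d$, which matters when users have many features. Second, we do not know whether trees with oblique splits can always match Theorem 1. Third, for affine preferences and intermediate margins, Theorems 1 and 2 both give upper bounds, and we have not determined the exact order.

## Appendix. Proofs

### A.1. Proof of Proposition 1

Extend each $f_z$ to $\mathbb R^d$ by $v\mapsto\min_{u\in\mathcal U}\{f_z(u)+\|v-u\|\}$. The extension is convex and 1-Lipschitz. So is $h=\max_zf_z$, and $\Delta_z=h-f_z$ on $\mathcal U$. By Assumption 2, every midpoint slate has at most $K$ cards. We construct one potential for each term of $\Lambda$.

**The capacity potential.** For $S\subseteq\mathcal Z$ with $|S|\le K$, put
$$F_S=(K-|S|)h+\sum_{z\in S}(f_z+\bar\varepsilon),\qquad F=\max_{|S|\le K}F_S.$$
These functions are convex and $K$-Lipschitz. For $v\in\mathcal U$, we have $F_S(v)=Kh(v)+\sum_{z\in S}(\bar\varepsilon-\Delta_z(v))$. The maximum is therefore attained at $S(v)$, and
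$$F(v)-F_S(v)=\sum_{z\in S\triangle S(v)}|\bar\varepsilon-\Delta_z(v)|.\tag{2}$$

Let $\Phi=3F/\gamma$, and let $\ell_u$ be a supporting affine function of $3F_{S(u)}/\gamma$ at $u$. Then $\ell_u\le\Phi$, with equality at $u$. If $S(u)$ does not serve $v$, it omits a required card or contains an intolerable one. That card contributes at least $\gamma/2$ to (2) with $S=S(u)$. Hence $\Phi(v)-\ell_u(v)\ge3/2$, which proves (1).

**The tolerance potential.** Write $\varepsilon=\varepsilon^H$. Let $h^*(p)=\sup_w\{p^\top w-h(w)\}$. Its domain $P=\{h^*<\infty\}$ is a nonempty convex subset of the unit ball. Define
$$\Gamma(u,p)=h(u)+h^*(p)-p^\top u\ge0.$$
This is convex in $p$ and vanishes for $p\in\partial h(u)$. Because $h\ge f_z$, we also have
$$p\in\partial f_z(u)\quad\Longrightarrow\quad\Gamma(u,p)\le\Delta_z(u).\tag{3}$$

Let $dp$ be Lebesgue measure on the affine hull of $P$, or a unit mass if $P$ is a point. Set
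$$\Psi(u)=\log\int_Pe^{(p^\top u-h^*(p))/\varepsilon}\,dp.$$
Let $\mu_u$ be the probability density on $P$ proportional to $e^{-\Gamma(u,p)/\varepsilon}$, with expectation $\mathbb E_u$. The function $\Psi$ is convex with gradient $\mathbb E_u[p]/\varepsilon$, so it is $(1/\varepsilon)$-Lipschitz. Put
$$D_0=\left(\frac{\gamma}{72(d+1)\varepsilon}\right)^2,\qquad\Phi=\Psi/D_0,$$
and let $\ell_u$ be the tangent of $\Phi$ at $u$. Then $\Phi$ has the stated Lipschitz constant.

Suppose $\Phi(v)-\ell_u(v)\le1$. Write $w=v-u$ and $Q=\{p:\Gamma(u,p)\le\varepsilon\}$.

*Step 1: $Q$ is thin in direction $w$.* The log-likelihood ratio
$$\lambda(p)=\log\frac{\mu_v(p)}{\mu_u(p)}=\frac{p^\top w}{\varepsilon}-\Psi(v)+\Psi(u)$$
is affine in $p$. The Kullback–Leibler divergence $D=-\mathbb E_u\lambda$ equals $D_0(\Phi(v)-\ell_u(v))$, so $D\le D_0\le1$. The quantity $\mathbb E_u(e^\lambda-1)_+$ is the total variation distance between $\mu_u$ and $\mu_v$. Pinsker's inequality therefore gives
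$$\mathbb E_u|\lambda|=D+2\mathbb E_u\lambda_+\le D+2\mathbb E_u(e^\lambda-1)_+\le D+\sqrt{2D}\le3\sqrt{D_0}.$$

Fix $p_1\in Q$, let $t=1/(d+1)$, and define $T(p)=(1-t)p+tp_1$, which maps $P$ into $P$. By convexity, $\Gamma(u,T(p))\le\Gamma(u,p)+t\varepsilon$, so $\mu_u(p)\le e^t\mu_u(T(p))$. A change of variables yields
$$\mathbb E_u|\lambda(T(p))|\le e^t(1-t)^{-d}\,\mathbb E_u|\lambda|\le5\,\mathbb E_u|\lambda|.$$
Since $t\lambda(p_1)=\lambda(T(p))-(1-t)\lambda(p)$ for every $p$, it follows that $|\lambda(p_1)|\le18(d+1)\sqrt{D_0}=\gamma/(4\varepsilon)$. Consequently,
$$|(p-q)^\top w|\le\gamma/2\qquad\text{for all }p,q\in Q.\tag{4}$$

*Step 2: if $\Gamma(v,q)\le\varepsilon^L$, then $q\in Q$.* Fix $p_0\in\partial h(u)$, and let $M=\Gamma(u,q)<\infty$. Then
$$M=\Gamma(v,q)+h(u)-h(v)+q^\top w\le\varepsilon^L+(q-p_0)^\top w.$$
If $M>\varepsilon$, convexity puts $p_0+(\varepsilon/M)(q-p_0)$ in $Q$. By (4), $(q-p_0)^\top w\le M\gamma/(2\varepsilon)$. This gives $M\le M(\varepsilon^L+\gamma/2)/\varepsilon<M$, a contradiction.

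*Step 3: $S(u)$ serves $v$.* Let $z\in S(u)$, and take $p\in\partial f_z(u)$ and $q\in\partial h(v)$. Both lie in $Q$, by (3) and Step 2. The subgradient inequalities and (4) give
$$\Delta_z(v)\le\Delta_z(u)+(q-p)^\top w\le\bar\varepsilon+\gamma/2=\varepsilon^H.$$
Conversely, let $z$ be required for $v$, and take $q\in\partial f_z(v)$. Again $q\in Q$ by (3) and Step 2, so
$$\Delta_z(u)\le\Delta_z(v)+(q-p_0)^\top w\le\varepsilon^L+\gamma/2=\bar\varepsilon.$$
Thus $z\in S(u)$. ∎

### A.2. Proof of Theorem 1 and Remark 1

**Part I.** Let $p_u=\nabla\ell_u$, so that $\|p_u\|\le\Lambda$, and let $\xi(u)=u+p_u/\Lambda\in[-1,2]^d$. From $\ell_v(u)\le\Phi(u)$ and $4x^\top y\le\|x+y\|^2$, we obtain
$$\Phi(v)-\ell_u(v)\le(p_v-p_u)^\top(v-u)\le\frac\Lambda4\|\xi(v)-\xi(u)\|^2.$$
Choose a maximal family $u_1,\dots,u_n$ whose images under $\xi$ are more than $2/\sqrt\Lambda$ apart. Since $\Lambda\ge1$, comparing volumes gives $n\lesssim\Lambda^{d/2}$. By maximality, every $v\in\mathcal U$ has $\Phi(v)-\max_j\ell_{u_j}(v)\le1$. Assign $v$ to the first maximizing index $j$. By (1), the slate $S(u_j)$ serves her.

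**Part II.** Here and below, let $a=1/(4d^2)$. Each instance in this part contains a card with reward identically zero. A card can then be tolerable only where its reward is at least $-\varepsilon^H$. Assumption 1 holds with $b(u)=a\|u\|^2$, which makes all the other $f_z$ affine with gradients of norm at most one. We take $\varepsilon^H$ small enough that the cubes below fit in $\mathcal U$.

*Case 1: $\kappa<2d$.* Let $t=\sqrt{\gamma/a}$. Pack $\lfloor1/(3t)\rfloor^d$ cubes of side $3t$ in $\mathcal U$. For each center $y$, create a card with reward
$$\gamma-\varepsilon^L-a\|u-y\|^2.$$
This card is tolerable only within distance $\sqrt2t$ of $y$. These balls are disjoint, so Assumption 2 holds.

Within distance $t$ of $y$, the card is either best or within $\varepsilon^L$ of the best reward $0$, so it is required. A slate can therefore serve users in at most one of these smaller balls. Their total volume is $\gtrsim1$. Serving half of that volume takes $\gtrsim t^{-d}\gtrsim(\kappa/\gamma)^{d/2}$ slates.

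*Case 2: $\kappa\ge2d$.* Let $k=\lfloor\kappa/(2d)\rfloor\gtrsim\kappa$. Then $dk+1\le K$ and $k\gamma\le\varepsilon^H/2\le\varepsilon^L$. Define $t$ by $5adt^2=k\gamma$, and put
$$q_i(w)=a\|w\|^2+4adt\,w_i.$$
Pack $\lfloor1/(12dt)\rfloor^d$ cubes of side $12dt$ in $\mathcal U$. For each center $y$, each $i\le d$, and each $j\in\{1,\dots,k\}$, create a card $(y,i,j)$ with reward
$$j\gamma-\varepsilon^L-q_i(u-y).$$
It is tolerable only if $q_i(u-y)\le(k+1)\gamma\le10adt^2$, which forces $\|u-y\|<6dt$. These balls are disjoint, so each user has at most $dk+1$ tolerable cards.

Let $W_y=y+[0,t]^d$. The union $W$ of these sets has volume $\gtrsim1$. For $y+w\in W_y$, we have $0\le q_i(w)\le k\gamma$. Hence the best reward is $0$, and card $(y,i,j)$ has gap $\varepsilon^L+q_i(w)-j\gamma$.

A slate serving $y+w$ must contain, for each $i$, the card $(y,i,j)$ with $j=\max\{1,\lceil q_i(w)/\gamma\rceil\}$. It therefore serves nobody in any other $W_{y'}$. If it also serves $y+w'\in W_y$, then $q_i(w')\le(j+1)\gamma\le q_i(w)+2\gamma$. The same holds with $w$ and $w'$ exchanged. Since $\big|\|w\|^2-\|w'\|^2\big|\le2dt\|w-w'\|_\infty$, we get
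$$2\gamma\ge\max_i|q_i(w)-q_i(w')|\ge2adt\,\|w-w'\|_\infty.$$
Each slate thus serves a subset of $W$ of volume at most $(\gamma/(adt))^d=(5\gamma/(adk))^{d/2}$. Serving half of $W$ takes $\gtrsim(\kappa/\gamma)^{d/2}$ slates. ∎

**Remark 1.** Repeat Case 1 with cubes of side $6\gamma$ and rewards $\gamma-\varepsilon^L-\min\{\|u-y\|,3\gamma\}$. Card $y$ is required within distance $\gamma$ of $y$ and tolerable only within distance $2\gamma$. Hence $\gtrsim\gamma^{-d}$ slates are needed. These rewards come from bounded card vectors and
$$\theta(u)=\big(1,\ ((3\gamma-\|u-y\|)_+)_y\big).$$
This map is $\sqrt2$-Lipschitz because its nonconstant coordinates are positive on disjoint sets. ∎

### A.3. Proof of Theorem 2

Write $\varepsilon=\varepsilon^L$ and $h=\max_zr(\cdot,z)$. We use two classical facts.

(a) A polytope in $\mathbb R^{d+1}$ with $n$ facets has $O(n^{\lceil d/2\rceil})$ flags, meaning maximal chains of faces. This is the dual of the flag form of the upper bound theorem (McMullen 1970, Billera and Ehrenborg 2000).

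(b) For $k\ge C$, there are affine functions $g_1,\dots,g_k$ on $\mathbb R^d$ whose maximum has $\gtrsim k^{\lceil d/2\rceil}$ vertices. A vertex is a point where the subdifferential has nonempty interior. This restates the lower bound on the number of vertices of a Voronoi diagram (Klee 1980).

**Part I.** Apply Theorem 1(I) with precision $0$ and tolerance $\varepsilon$. It gives $O(\varepsilon^{-d/2})$ slates of size at most $K$ such that every $G_0(u)$ lies in one of them.

Fix $Y>\max_{\mathcal U}h$, and let $E=\{(u,y):u\in\mathcal U,\ h(u)\le y\le Y\}$. Define $E_S$ in the same way using only the cards in $S$. It has at most $K+2d+1$ facets. If $S\supseteq G_0(u)$, then $E$ and $E_S$ coincide near $(u,h(u))$. When this point is a vertex, the two polytopes thus have equally many flags through it.

By (a), $E$ has $O(\varepsilon^{-d/2}K^{\lceil d/2\rceil})$ flags through its lower vertices. Projecting the barycentric subdivision of its lower facets covers $\mathcal U$ by at most that many simplices, with $h$ affine on each.

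On one such simplex, every gap is affine. A card that is required somewhere in the simplex is therefore required at a corner, so there are at most $(d+1)K$ such cards. Their functions $\Delta_z-\varepsilon$ have $O(K^d)$ sign patterns. Multiplying by the number of simplices proves the bound.

**Part II.** Let $k=\lfloor K/(2^d+d)\rfloor$ and $n=\lfloor\sqrt{a/(4\varepsilon)}\rfloor$. Tile $\mathcal U$ by $n^d$ equal cubes. For each center $y$, define the affine function
$$L_y(u)=a\|u\|^2-a\|u-y\|^2.$$
If $|u_i-y_i|\ge1/n$ for some $i$, then $L_y(u)$ is at least $3a/(4n^2)\ge3\varepsilon$ below $\max_{y'}L_{y'}(u)$. For each $u$, this applies to all but at most $2^d$ centers.

Create cards with rewards $L_y(u)+\eta^2g_j((u-y)/\eta)$ for all $y$ and $j\le k$, where the $g_j$ are from (b). The perturbations and their slopes tend to zero uniformly on $\mathcal U$ as $\eta\to0$. For small $\eta$, each user therefore has at most $2^dk$ required cards. Moreover, near $y$ only the cards of $y$ attain the maximum. So $h$ has $\gtrsim\varepsilon^{-d/2}k^{\lceil d/2\rceil}$ vertices in the interior of $\mathcal U$.

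We now add $dk$ cards at each vertex $v$. Let $p_0$ be the gradient of $h$ on a full-dimensional cell incident to $v$. Choose $p_1,\dots,p_d$ in the interior of $\partial h(v)$ with the vectors $p_0-p_i$ linearly independent. Set
$$\phi_i(u)=h(u)-h(v)-p_i^\top(u-v).$$
Each $\phi_i(u)$ is at least a positive multiple of $\|u-v\|$. On the chosen cell, $\phi=(\phi_1,\dots,\phi_d)$ is an invertible linear function of $u-v$. For any $\sigma\in(0,\varepsilon)$, the image of the cell thus contains an open box $\prod_iI_i\subseteq(0,\sigma)^d$.

Pick $k$ distinct numbers $t_{ij}\in I_i$ for each $i$, and add cards with rewards
$$h(v)+p_i^\top(u-v)-\varepsilon+t_{ij}.$$
These lie below $h$, so $h$ is unchanged. Card $(i,j)$ is required exactly where $\phi_i\le t_{ij}$. For small $\sigma$, the regions belonging to different vertices are disjoint. Every user then has at most $(2^d+d)k\le K$ required cards.

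At each vertex, select $k^d$ users, one for each value $\phi(u)=(t_{1j_1},\dots,t_{dj_d})$. Their required sets are distinct, and each contains a card added at that vertex. Over all vertices, we obtain $\gtrsim\varepsilon^{-d/2}k^{d+\lceil d/2\rceil}$ users with distinct required sets. When $\varepsilon^H$ is close enough to $\varepsilon$, each of these finitely many users tolerates only her required cards. No two of them can then share a slate. ∎

### A.4. Proof of Proposition 2

**Lemma 1.** *Let $\phi:\mathbb R\to\mathbb R$ be convex and $\Lambda$-Lipschitz, and define*
$$\tau(y)=\sup\{t\ge0:\phi(y+t)+\phi(y-t)-2\phi(y)\le1\}.$$
*Then $\int_{\mathbb R}\tau(y)^{-2}\,dy\le24e^2\Lambda$.*

*Proof.* We may assume that $\phi$ is not affine. Let $\Gamma(y,p)=\phi(y)+\phi^*(p)-py\ge0$, and let $\nu_y$ have density proportional to $e^{-\Gamma(y,p)}$ in $p$. This is an exponential family supported in $[-\Lambda,\Lambda]$. The derivative of its mean is its variance, so $\int\operatorname{Var}(\nu_y)\,dy\le2\Lambda$.

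Fix $y$ with $t=\tau(y)<\infty$, and take $p_0\in\partial\phi(y)$. The numbers $a_\pm=\phi(y\pm t)-\phi(y)\mp p_0t$ are nonnegative and sum to one. For every $s\in\mathbb R$,
$$\phi(y+s)-\phi(y)-p_0s\ge a_+s/t-1.$$
Indeed, the right side is nonpositive for $s\le t$, and convexity gives the inequality for $s\ge t$. Hence $\Gamma(y,p_0+a_+/t)\le1$. Likewise, $\Gamma(y,p_0-a_-/t)\le1$.

By convexity, $\Gamma(y,\cdot)\le1$ on an interval of length $1/t$, so the density of $\nu_y$ is at most $et$. A density bounded by $M$ has variance at least $1/(12M^2)$. Thus $\tau(y)^{-2}\le12e^2\operatorname{Var}(\nu_y)$, and integrating proves the lemma. ∎

Now take $\Phi$ from Proposition 1. Let $\tau_i(u)$ be the value of $\tau$ at $u$ for the restriction of $\Phi$ to the line through $u$ in coordinate direction $e_i$. Each $\tau_i$ is upper semicontinuous, hence measurable. Set
$$R(u)=\max\left\{\frac{\gamma}{4\sqrt d},\ \frac1d\min_i\tau_i(u)\right\}.$$
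Lemma 1 and Fubini's theorem give $\int_{\mathcal U}R^{-2}\le24e^2d^3\Lambda$.

Suppose $\|v-u\|_\infty\le\gamma/(4\sqrt d)$. Gaps are 2-Lipschitz, so they differ by at most $\gamma/2$ between $u$ and $v$. Hence $S(u)$ serves $v$.

Suppose instead that $t=d\|v-u\|_\infty\le\min_i\tau_i(u)$. The nonnegative convex function $\Phi-\ell_u$ is at most one at each point $u\pm te_i$. The convex hull of these points contains $v$, so (1) applies. ∎

### A.5. Proof of Theorem 3

**Part I.** If a bin passes the test in step 3, then $A(\mathcal B)$ contains every card required by any of its users, and all its cards are tolerable for all of them. By Assumption 2, it serves the whole bin.

Apply Proposition 2 with the stricter levels $\varepsilon^L+\gamma/4$ and $\varepsilon^H-\gamma/4$. This gives a radius $R\ge\gamma/(8\sqrt d)$ with $\int R^{-2}\lesssim\kappa/\gamma$. Suppose a bin has side $s\le R(u)$ for some $u$ in it. Each $z\in A(\mathcal B)$ has true gap at most $\varepsilon^L+\gamma/4$ somewhere in the bin, so $z\in S(u)$. Its true gap is then at most $\varepsilon^H-\gamma/4$ throughout the bin, and the test is passed. Therefore,
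$$\text{a bin of side }s\text{ that fails the test has }R(u)<s\text{ for all its users }u.\tag{5}$$

All missed users thus lie in $\{R<s_0\}$. If $\alpha\le\kappa\gamma$, then $s_0=c\gamma$, and this set is empty for small $c$. Otherwise its volume is at most $s_0^2\int R^{-2}\le\alpha$, again for small $c$.

By (5), the number of bins split in step 5 is at most
$$\int_{\mathcal U}\ \sum_{j\ge0:\ 2^{-j}>\max\{R(u),s_0\}}2^{jd}\,du\le2\int_{\mathcal U}\max\{R,s_0\}^{-d}.$$
For $d=1$, this is $O(\sqrt{\kappa/\gamma})$ by the Cauchy–Schwarz inequality. For $d\ge2$, it is at most $2s_0^{2-d}\int R^{-2}\lesssim T_\alpha$, because $s_0^2=c^2(\gamma/\kappa)\max\{\alpha,\kappa\gamma\}$. Each split adds $2^d-1$ leaves, and $T_\alpha\ge1$. This proves Part I.

**Part II.** For $d=1$, use Theorem 1(II). For $d\ge2$, we place many thin slabs diagonally to the axes.

*Construction.* Let $x(u)=u_1+\dots+u_d$, and put
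$$k=\min\{K-1,\ 1+\lfloor\varepsilon^L/(2\gamma)\rfloor\},\qquad\beta=C_0\max\{\alpha,\kappa\gamma\}.$$
Then $\kappa/3\le k\le\kappa$. The constant $C_0\ge64/a$ depends only on $d$ and is fixed below. Since $\kappa\gamma\le\varepsilon^H$, we have $\beta\le1/4$ when $c$ is small. Define $t$ and $s$ by
$$at^2=k\gamma/\beta,\qquad s=\gamma/(at),$$
so that $t\le1/8$.

Pack $\lfloor1/(8t)\rfloor$ intervals of length $4t$ in $[1/2,1]$. For each midpoint $y$, let $\psi_y(x)=a(t^2-(x-y)^2)$. The catalog consists of a card with reward zero and cards $(y,j)$, $0\le j<k$, with rewards
$$\psi_y(x(u))-\varepsilon^L-2j\gamma.$$
Assumption 1 holds with $b(u)=ax(u)^2$. Card $(y,j)$ is tolerable only if
$$\psi_y(x(u))\ge(2j-1)\gamma.\tag{6}$$
Since $\gamma\le at^2/4$, condition (6) forces $|x(u)-y|<2t$. Each user thus has at most $k+1\le K$ tolerable cards.

*The slabs.* Define
$$W_{y,j}=\{u\in\mathcal U:\ x(u)>y,\ \ 2j\gamma\le\psi_y(x(u))<(2j+1)\gamma\}.$$
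Because $2k\gamma\le at^2/2$, we have $|\psi_y'|\ge at$ wherever $\psi_y\le2k\gamma$. Also, $|\psi_y'|\le2at$ wherever $\psi_y\ge0$. Each slab therefore has width at least $s/2$ in the variable $x$. For uniform $u$, the density of $x(u)$ is $\gtrsim1$ on $[1/2,1]$. So the union $W$ of the slabs has volume at least $c_1ks/t=c_1\beta$, where $c_1>0$ depends on $d$ but not on $C_0$.

On $W_{y,j}$, card $(y,j)$ has gap $\max\{\varepsilon^L+2j\gamma-\psi_y,\ 2j\gamma\}\le\varepsilon^L$, so it is required. By (6), all cards $(y,j')$ with $j'>j$ and all cards of other midpoints are intolerable there. A slate therefore serves users in at most one slab.

If a slate serves someone in $W_{y,j}$, let $x_0>y$ solve $\psi_y(x_0)=(2j-1)\gamma$. By (6), the slate serves no user with $x(u)>x_0$. By the slope bound, $W_{y,j}\subseteq\{x\ge x_0-2s\}$.

*Counting boxes.* Consider a box $\mathcal B$ with such a slate. Let $v$ be its coordinatewise largest corner, and let $\mathcal B^+=\mathcal B\cap\{x\ge x_0-2s\}$. This set contains every served user of $W\cap\mathcal B$. There are two cases.

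- If $x(v)\le x_0+2s$, then $\mathcal B^+$ lies in a cube of side $4s$.
- Otherwise, $u\mapsto(u+v)/2$ maps $\mathcal B^+$ into $\mathcal B\cap\{x>x_0\}$, up to a null set. The volume of $\mathcal B^+$ is then at most $2^d$ times the volume missed in $\mathcal B$.

Summing over the $n$ boxes of the segmentation and adding the missed part of $W$ gives
$$c_1\beta\le n(4s)^d+(2^d+1)\alpha.$$
Take $C_0\ge2(2^d+1)/c_1$. Then $n\gtrsim\beta s^{-d}$. Since $s^2=\gamma\beta/(ak)$, we conclude that
$$n\gtrsim(\kappa/\gamma)^{d/2}\beta^{1-d/2}\gtrsim T_\alpha.\qquad∎$$
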